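# Learning High Dimensional Mixtures of Nonparanormal Graphical Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that, for every fixed $K$, a mixture of $K$ nonparanormal (Gaussian copula) graphical models can be learned in polynomial time when each component has its own unknown margins. The margins are arbitrary continuous distributions, and we assume no smoothness, separation or lower bound on the weights. If the latent correlation matrices have eigenvalues at least $\lambda$, then $(2/\epsilon\lambda)^{C(K)}\log d$ observations in dimension $d$ suffice to estimate their mixing measure to accuracy $\epsilon$, even under adversarial contamination. For separated components, we also recover every margin and every conditional independence graph. The exponent must grow with $K$. Even with equal weights and well separated correlations, no estimator converges uniformly faster than $n^{-1/(K+1)}$. Unknown margins, which do not affect the rate for one component, therefore rule out the parametric rate for every $K\ge2$.

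## 1 Introduction

The nonparanormal model (Liu et al., 2009) describes a random vector that becomes Gaussian after an unknown increasing transformation of each coordinate. The zeros of the latent precision matrix give its conditional independence graph. Ranks do not depend on the transformations, and rank correlations estimate the latent correlation matrix at the Gaussian rate $\sqrt{\log d/n}$ (Liu et al., 2012; Xue and Zou, 2012).

Data often come from several unlabeled subpopulations that differ in both their graphs and their margins. Copula mixtures with nonparametric margins were developed for such data by Mazo (2017), Mazo and Averyanov (2019), Levine and Mazo (2024) and Levine (2025). These works give fitting algorithms without guarantees of recovery, and Levine (2025) notes the lack of even an identifiability theory. Ranks no longer remove the nuisance parameters. They eliminate one transformation per coordinate and leave $(K-1)d$ unknown functions in the model.

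Mixtures of a fixed number of Gaussians can be learned in polynomial time without separation (Belkin and Sinha, 2010; Moitra and Valiant, 2010). We ask whether this remains true when every component has its own unknown margins. Identifiability would not answer the question, since identifiable nonparametric mixtures can require superpolynomially many observations (Tai and Aragam, 2023). Moreover, a net of the margins at accuracy $\epsilon$ has size exponential in $1/\epsilon$. This paper makes two contributions.

First, we give an algorithm with polynomial running time whose sample size is polynomial in the inverse accuracy and logarithmic in $d$, uniformly over all continuous margins. Its analysis rests on an inequality for grids of constant size. Suppose two mixtures nearly agree in distribution but divide the mass of some box differently among correlation matrices. The inequality finds a much thinner box that retains a fixed fraction of the disagreement. Iterating it contradicts the boundedness of Gaussian densities. The iteration only ever holds a constant number of values of the margins, so a local consistency algorithm can replace the exponential search.

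Second, we prove the lower bound $n^{-1/(K+1)}$ for mixtures with a known number of components, equal weights and well separated correlations. Ordinary Gaussian mixtures with known order and separated components admit the rate $n^{-1/2}$ (Ho and Nguyen, 2016a). The loss here is caused by the unknown margins.

### 1.1 Further Comparison with Related Work

Most theory for nonparametric mixtures assumes that coordinates, or blocks of them, are independent within each component (Hall and Zhou, 2003; Allman et al., 2009; Bonhomme et al., 2016), or that the components are far apart (Aragam et al., 2020). We assume neither. Tewari (2023) studies a Gaussian mixture observed through transformations shared by all components. Liu (2026) proves linear independence of several copula families, which identifies a mixture of copulas over common margins. With shared transformations or common margins, the law of the ranks has finitely many parameters, whereas in our model it does not.

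The closest method is that of Belkin and Sinha (2010). We borrow their ideas of deriving polynomial bounds from tame geometry and of reducing to small sets of coordinates; see also Hardt and Price (2015) for the latter. Their theory requires a finite dimensional family with polynomial moments. Our other tools are a theorem of Ax (1971), analytic cell decomposition, and local consistency (Freuder, 1978) in its pebble game form (Kolaitis and Vardi, 2000). Lemma C.1 is related to the definable regularity lemmas of Chernikov and Starchenko (2018). The lower bound uses moment matching (Heinrich and Kahn, 2018) and the interchange of location and variance in Gaussian mixtures (Ho and Nguyen, 2016b). We apply these conditionally on each value of one coordinate, which allows the components to stay separated.

### 1.2 Organization of the Paper

Section 2 defines the model and the loss. Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. Appendix A proves the results from three lemmas, which are established in Appendices B and C.

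### 1.3 Notation

Write $[d]=\{1,\dots,d\}$. For a matrix $A$, $\|A\|$ is its largest absolute entry, $\|A\|_1$ is its largest absolute column sum, and $A_S$ is its principal submatrix on $S$. Inequalities between vectors are coordinatewise. The distribution function and density of $N(0,\Sigma)$ are $\Phi_\Sigma$ and $\phi_\Sigma$, and those of $N(0,1)$ are $\Phi$ and $\phi$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$.

## 2 Mixtures of Nonparanormal Graphical Models

Let $d\ge2$. A parameter $\theta$ consists of weights $\pi_1,\dots,\pi_K\ge0$ summing to one, $d\times d$ correlation matrices $\Sigma_k$, and continuous distribution functions $F_{kj}$. With $f_{kj}=\Phi^{-1}\circ F_{kj}$, which may take infinite values, the mixture has distribution function
$$H(x)=\sum_{k=1}^K\pi_k\,\Phi_{\Sigma_k}\big(f_{k1}(x_1),\dots,f_{kd}(x_d)\big).$$
The margins may be singular and may have different supports. The graph of component $k$ is the off-diagonal support of $\Theta_k=\Sigma_k^{-1}$. We write $H_S$ for the distribution function of the coordinates in $S$, and $H_{n,S}$ for its empirical version.

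Components with the same correlation matrix cannot always be distinguished. For example, suppose two components have equal weights and differ only in their first margins. Replacing those margins by their pointwise maximum and minimum leaves $H$ unchanged. We therefore use a loss that pools components with similar correlation matrices.

Let $\mathcal G$ be the class of functions $g$ on symmetric matrices with entries in $[-1,1]$ such that $|g|\le1$ and $|g(A)-g(B)|\le\|A-B\|$. The size of the matrices will be clear from context. Define
$$D(\widehat\theta,\theta)=\sup_{g\in\mathcal G}\ \max_{j\in[d]}\ \sup_{x\in\mathbb R}\Big|\sum_k\widehat\pi_k\,g(\widehat\Sigma_k)\widehat F_{kj}(x)-\sum_k\pi_k\,g(\Sigma_k)F_{kj}(x)\Big|.$$
Let $\nu=\sum_k\pi_k\delta_{\Sigma_k}$ be the mixing measure, and let $W$ be the 1-Wasserstein distance for $\|\cdot\|$. Letting $x\to\infty$ and using Kantorovich duality on a space of diameter at most two gives
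$$W(\widehat\nu,\nu)\le D(\widehat\theta,\theta).$$

## 3 Estimation for Nonparanormal Mixtures

Set $r_0=\min(d,K^2)$ and $r=\min(d,K^2+2)$. The algorithm has an accuracy parameter $h$, the reciprocal of a large integer. It also uses the integers $m,q$ of Lemma A.1 with $L=2K$, which are bounded in terms of $K$. Put
$$\delta=h^{q+1},\qquad T=1/\delta,\qquad p=3+r^2+2r(m+1).$$

### 3.1 Discretization: A Rank Based Constraint System

For integers $0<t<T$, let $x_j(t)$ be the $\lceil nt\delta\rceil$-th smallest observation in coordinate $j$. Set $x_j(0)=-\infty$ and $x_j(T)=\infty$. We introduce three kinds of variables, each a vector of $K$ integer multiples of $\delta^2$:

- one probability vector $\widehat\pi$;
- for each pair $i<j$, a vector $(\widehat\Sigma_{k,ij})_k\in[-1,1]^K$;
- for each $j\in[d]$ and $t\in\{0,\dots,T\}$, a vector $v_j(t)\in[-1/h,1/h]^K$.

The entry $v_{jk}(t)$ represents $f_{kj}(x_j(t))$. The matrices $\widehat\Sigma_k$ are symmetric with unit diagonal. The constraints are as follows.

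**(C1)** All entries of $v_j(0)$ equal $-1/h$, all entries of $v_j(T)$ equal $1/h$, and $v_j(s)\le v_j(t)$ for every pair $s<t$.

**(C2)** For every $S$ of size $r$ and every $k$, $\widehat\Sigma_{k,S}\succeq hI$.

**(C3)** For every $S$ of size $r$ and every $(t_j)_{j\in S}$,
$$\Big|\sum_k\widehat\pi_k\,\widetilde\Phi_{\widehat\Sigma_{k,S}}\big((v_{jk}(t_j))_{j\in S}\big)-H_{n,S}\big((x_j(t_j))_{j\in S}\big)\Big|\le3\delta .$$

Here $\widetilde\Phi$ evaluates the Gaussian distribution function with error at most $\delta$. Under (C2), a Riemann sum does so in time $\delta^{-C}$. Each individual constraint involves fewer than $p$ variables, and the system depends on the data only through the ranks.

### 3.2 Local Step: Enforcing Consistency

We do not solve this system. We compute the largest family $\mathcal F$ of partial assignments, each to at most $p$ variables, with three properties:

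1. A member satisfies every constraint whose variables it assigns.
2. Every restriction of a member is a member.
3. A member assigning fewer than $p$ variables extends within $\mathcal F$ to any further variable.

To compute $\mathcal F$, list all partial assignments with property 1 and repeatedly delete those that violate property 2 or 3. This takes time $(d/\delta)^C$. If $\mathcal F$ is empty, the algorithm reports failure.

### 3.3 Global Step: Assembling the Components

Different members of $\mathcal F$ may label the components differently, so we fix an anchor. Consider all sets $S_0$ of size $r_0$ and all $\sigma_0\in\mathcal F$ that assign exactly $\widehat\pi$ and the matrix entries within $S_0$. Choose the pair that maximizes the *spread*
$$\sum_{k,l}\widehat\pi_k\widehat\pi_l\,\|\widehat\Sigma_{k,S_0}-\widehat\Sigma_{l,S_0}\|.$$
Extend $\sigma_0$ to each remaining matrix entry separately. The values obtained define $\widehat\Sigma_1,\dots,\widehat\Sigma_K$, which need not be positive semidefinite.

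For each $j$, extend $\sigma_0$ to $v_j(1)$. Then, for $t=1,2,\dots$, extend to $v_j(t+1)$ and drop $v_j(t)$, recording all values. They are nondecreasing by (C1). Define $\widehat F_{kj}$ to be $0$ below $x_j(1)$, to be $1$ from $x_j(T-1)$ on, and to be $\Phi(v_{jk}(t))$ on $[x_j(t),x_j(t+1))$ for $1\le t\le T-2$. The output is $\widehat\theta=(\widehat\pi,\widehat\Sigma,\widehat F)$.

## 4 Theory of Polynomial Learnability

### 4.1 Estimation Without Separation

The main theorem needs one assumption.

**Assumption 4.1.** For some $\lambda\in(0,1]$, $\Sigma_k\succeq\lambda I$ for all $k$.

We measure the agreement between the data and the model by
$$\Delta_n=\max_{|S|=r}\ \sup_x|H_{n,S}(x)-H_S(x)|.$$

**Theorem 4.2.** For every $K$ there are constants $C_0,C$ with the following property. Let Assumption 4.1 hold, let $\epsilon\in(0,1]$, and take $1/h=\lceil C_0/(\epsilon^3\lambda)\rceil$. The algorithm runs in time $(nd/\epsilon\lambda)^C$. On every data set with $\Delta_n\le(\epsilon\lambda/2)^C$, its output satisfies $D(\widehat\theta,\theta)\le\epsilon$.

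The statement is deterministic, so it also covers rounded or slightly misspecified data. For random samples it gives the following.

**Corollary 4.3.** Let Assumption 4.1 hold and let $\alpha\in(0,1)$. For a sufficiently large $C=C(K)$, draw
$$n\ge(2/\epsilon\lambda)^C\log(d/\alpha)$$
independent observations from $H$, and let an adversary replace at most $(\epsilon\lambda/2)^Cn$ of them. With probability at least $1-\alpha$,
$$W(\widehat\nu,\nu)\le D(\widehat\theta,\theta)\le\epsilon .$$

**Remark 4.4.** The constants do not depend on the margins or the weights. As in Belkin and Sinha (2010), the proof shows that they exist without bounding their growth in $K$. For each $K$, the numbers $m,q,C_0$ are built into the algorithm.

### 4.2 Recovery of the Components and Their Graphs

To recover individual components, we require their correlation matrices to differ in at least one entry.

**Assumption 4.5.** For some $\gamma\in(0,1]$, $\pi_k\ge\gamma$ for all $k$, and $\|\Sigma_k-\Sigma_l\|\ge\gamma$ for all $k\ne l$.

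**Corollary 4.6.** Under Assumption 4.5, if $D(\widehat\theta,\theta)\le\epsilon<\gamma^2/2$, then after relabeling, for all $k$ and $j$,
$$\|\widehat\Sigma_k-\Sigma_k\|\le\frac{\epsilon}{\gamma},\qquad|\widehat\pi_k-\pi_k|\le\frac{4\epsilon}{\gamma^2},\qquad\sup_x|\widehat F_{kj}(x)-F_{kj}(x)|\le\frac{4\epsilon}{\gamma^2}.$$
Suppose also that $\|\Theta_k\|_1\le M$ and that every nonzero off-diagonal entry of $\Theta_k$ has magnitude at least $\kappa\in(0,1]$. Then all $K$ graphs can be recovered exactly, in polynomial time and with probability at least $1-\alpha$, from $(2M/\gamma\kappa)^C\log(d/\alpha)$ observations.

### 4.3 A Lower Bound for Separated Mixtures

The next theorem shows that separation does not make the exponent independent of $K$.

**Theorem 4.7.** For every $K\ge1$ there is $c>0$ with the following property. Consider bivariate mixtures with $\pi_k=1/K$ and bi-Lipschitz transformations $f_{kj}$ with constant $1/c$, satisfying Assumptions 4.1 and 4.5 with $\lambda=\gamma=c$. For every $n$ and every estimator $\widehat\nu$, some mixture in this class satisfies
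$$\mathbb P\big(W(\widehat\nu,\nu)\ge c\,n^{-1/(K+1)}\big)\ge1/4 .$$

Thus order $\epsilon^{-(K+1)}$ observations are necessary for accuracy $\epsilon$. Already for two separated components, the minimax rate is no faster than $n^{-1/3}$.

## 5 Conclusions

For a fixed number of components, the weights and correlation matrices of a Gaussian mixture remain polynomially learnable when every margin of every component is unknown. When the components are separated, the margins and graphs can be learned as well. The unknown margins nevertheless change the rate of estimation. We have not determined the optimal exponent. It is finite by Theorem 4.2 and at least $K+1$ by Theorem 4.7.

## A Proof of Results in Section 4

### A.1 Proof of Theorem 4.2

The proof uses three lemmas. The first concerns a signed combination of Gaussian laws on a small grid.

Fix integers $r\ge2$ and $L\ge1$. An *$h$-grid with $m$ steps* consists of real numbers $c_1,\dots,c_L$, correlation matrices $\Sigma_1,\dots,\Sigma_L\succeq hI$ of size $r$, and, for each $j\in[r]$, vectors
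$$u_j(0)\le\dots\le u_j(m)\ \text{ in }[-1/h,1/h]^L,\qquad\|u_j(m)-u_j(0)\|_\infty\le h^2 .$$
A *box* is a product $Q=\prod_j[s_j,t_j]$ with integers $0\le s_j\le t_j\le m$. It is *thin* if $t_j-s_j=1$ for some $j$. The full box is $Q_0=[0,m]^r$. Define
$$P_l(Q)=\int_{\prod_j[u_{jl}(s_j),\,u_{jl}(t_j)]}\phi_{\Sigma_l},\qquad\mu_g(Q)=\sum_{l=1}^Lc_l\,g(\Sigma_l)P_l(Q).\tag{A.1}$$
We write $\mu$ for $\mu_g$ with $g\equiv1$.

**Lemma A.1.** There are positive integers $A,q$ and a number $h_0>0$, depending only on $r$ and $L$, with the following property. Let $m=4A^2$ and $h\le h_0$. If an $h$-grid with $m$ steps has $|c_l|\le1$ for all $l$ and $|\mu(Q)|<h^q$ for all boxes $Q$, then every $g\in\mathcal G$ satisfies
$$|\mu_g(Q_0)|\le A\max_{Q\text{ thin}}|\mu_g(Q)|+h^{9r+3}.$$

*Proof.* See Appendix B.1. □

In the next two lemmas, $h\le\lambda/2$ is sufficiently small in terms of $K$, and $\Delta_n\le\delta$.

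**Lemma A.2.** We have $|H_{\{j\}}(x_j(t))-t\delta|\le\delta$ for all $j,t$, and $\mathcal F$ is nonempty.

*Proof.* See Appendix B.2. □

The last lemma says that every locally consistent assignment is accurate, whether or not it extends to a full solution.

**Lemma A.3.** Let $|S|=r$, and let $\sigma\in\mathcal F$ assign $\widehat\pi$ and all matrix entries within $S$. For every $g\in\mathcal G$,
$$\Big|\sum_k\widehat\pi_kg(\widehat\Sigma_{k,S})-\sum_k\pi_kg(\Sigma_{k,S})\Big|\le2h.\tag{A.2}$$
If $\sigma$ also assigns $v_j(t)$ for some $j\in S$, then
$$\Big|\sum_k\widehat\pi_kg(\widehat\Sigma_{k,S})\Phi(v_{jk}(t))-\sum_k\pi_kg(\Sigma_{k,S})F_{kj}(x_j(t))\Big|\le2h.\tag{A.3}$$

*Proof.* See Appendix B.3. □

*Proof of Theorem 4.2.* The running time follows from Section 3. For large $C_0$ and then large $C$, the conditions of Lemmas A.2 and A.3 hold. By the extension property of $\mathcal F$, Lemma A.3 also applies to sets of size less than $r$.

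**The anchor.** Let $\mathrm{sp}(S)=\sum_{k,l}\pi_k\pi_l\|\Sigma_{k,S}-\Sigma_{l,S}\|$. The spread is 2-Lipschitz in the mixing measure with respect to $W$. By (A.2), the spread of each candidate anchor is therefore within $4h$ of the true spread on the same set. Choosing one maximizing entry for each pair $k<l$ gives a set $S^*$ of size $r_0$ with $\mathrm{sp}(S^*)=\mathrm{sp}([d])$. Hence the selected set satisfies $\mathrm{sp}([d])-\mathrm{sp}(S_0)\le8h$.

Let $\tau=h^{1/3}\le1/K$, and call $k$ heavy if $\pi_k\ge\tau$. At least one index is heavy. For heavy $k,l$, the preceding bound gives
$$\|\Sigma_k-\Sigma_l\|\le\|\Sigma_{k,S_0}-\Sigma_{l,S_0}\|+8\tau .$$
Define a map $\Gamma$ from matrices on $S_0$ to symmetric $d\times d$ matrices by
$$\Gamma_{ij}(B)=\min\Big\{1,\ \min_{l\text{ heavy}}\big(\Sigma_{l,ij}+\|B-\Sigma_{l,S_0}\|\big)\Big\}.$$
This map is 1-Lipschitz and has entries in $[-1,1]$. For heavy $k$ we have $\|\Sigma_k-\Gamma(\Sigma_{k,S_0})\|\le8\tau$, and so
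$$\sum_k\pi_k\|\Sigma_k-\Gamma(\Sigma_{k,S_0})\|\le\beta:=(2K+8)\tau.\tag{A.4}$$

**The matrices.** For an entry $(i,j)$, take the member of $\mathcal F$ that defined it and extend it to all entries within $S_0\cup\{i,j\}$. Apply (A.2) to $g(B)=|B_{ij}-\Gamma_{ij}(B_{S_0})|/2$. With (A.4), this gives
$$\sum_k\widehat\pi_k|\widehat\Sigma_{k,ij}-\Gamma_{ij}(\widehat\Sigma_{k,S_0})|\le\beta+4h.$$
Each summand obeys the same bound. Maximizing over $(i,j)$ for each $k$ and then summing yields
$$\sum_k\widehat\pi_k\|\widehat\Sigma_k-\Gamma(\widehat\Sigma_{k,S_0})\|\le K(\beta+4h).\tag{A.5}$$

**The loss.** Fix $g\in\mathcal G$, $j$ and $x$. By (A.4) and (A.5), replacing $g(B)$ with $g(\Gamma(B_{S_0}))$ changes the difference in the definition of $D$ by at most $\beta+K(\beta+4h)$. The new test function belongs to $\mathcal G$ and depends only on the anchor entries.

The assignment $\sigma_0$ together with any one recorded $v_j(t)$ belongs to $\mathcal F$, and it extends to the entries within $S_0\cup\{j\}$. By Lemma A.2, each interval between consecutive thresholds has $H_{\{j\}}$-mass at most $3\delta$. On the interior intervals, (A.3) thus bounds the new difference by $2h+3\delta$. The same bound follows from (A.2) on the last interval, and it is immediate on the first. Therefore
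$$D(\widehat\theta,\theta)\le\beta+K(\beta+4h)+2h+3\delta\le C h^{1/3},$$
with a constant that does not depend on $C_0$. This is at most $\epsilon$ when $C_0$ is large. □

### A.2 Proof of Corollaries 4.3 and 4.6

*Proof of Corollary 4.3.* Lower orthants in $\mathbb R^r$ form a VC class of dimension $r$. The VC bound on the expected supremum, the bounded differences inequality and a union bound over at most $d^r$ sets give $\Delta_n\le C\sqrt{\log(d/\alpha)/n}$ for the clean sample, with probability at least $1-\alpha$. Replacing a fraction of the observations increases $\Delta_n$ by at most that fraction. Now apply Theorem 4.2. □

*Proof of Corollary 4.6.* Let $g_k(B)=(\gamma/2-\|B-\Sigma_k\|)_+$. Since $\int g_k\,d\nu=\pi_k\gamma/2>\epsilon$, each of the $K$ disjoint open balls of radius $\gamma/2$ around the $\Sigma_k$ contains an estimated matrix. Each ball then contains exactly one, which we label $\widehat\Sigma_k$. Every coupling moves the mass at $\Sigma_k$ a distance of at least $\|\widehat\Sigma_k-\Sigma_k\|$. This proves the first bound.

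Put $b_k=\widehat\pi_kg_k(\widehat\Sigma_k)$. The definition of $D$ gives $|b_k\widehat F_{kj}-(\pi_k\gamma/2)F_{kj}|\le\epsilon$ and $|b_k-\pi_k\gamma/2|\le\epsilon$. These imply the bound on the margins. Since $|b_k-\widehat\pi_k\gamma/2|\le\epsilon/\gamma$, they also imply the bound on the weights.

For the graphs, take $\lambda=1/M$ and $\epsilon=\gamma^2\kappa/(5M^2)$, and put $\eta=\epsilon/\gamma$. Following Cai et al. (2011), let $\widehat\omega$ minimize $\|\omega\|_1$ subject to $\|\widehat\Sigma_k\omega-e_j\|_\infty\le M\eta$. The column $\Theta_ke_j$ is feasible, so $\|\widehat\omega\|_1\le M$ and
$$\|\widehat\omega-\Theta_ke_j\|_\infty\le M\|\Sigma_k\widehat\omega-e_j\|_\infty\le2M^2\eta<\kappa/2 .$$
Thresholding at $\kappa/2$ recovers every neighborhood. □

### A.3 Proof of Theorem 4.7

*Proof.* Let $t>0$ be small, let $a\in(0,1/2]$ be a constant chosen below, and put $\rho=\sqrt{1-a^2t^2}$. Draw $k$ uniformly from $\{0,\dots,K-1\}$. Given $k$, draw $U\sim N(0,k+1)$, and denote its density by $q_k$. Let $Y=U+\xi$, where $\xi$ and $\xi'$ are independent standard normal variables. We define two laws of $(X,Y)$.

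- Under $P$, $X=T_k^{-1}(U)$, where $T_k(x)=x+t(k+\omega_k(x))$ and $\omega_k$ is constructed below.
- Under $P'$, $X=U-tk$ if $k\ge1$, and $X=\rho U+at\xi'$ if $k=0$.

If each $T_k$ is an increasing bijection, both laws are nonparanormal mixtures. Their latent correlations are $\sqrt{(k+1)/(k+2)}$, except that component $0$ of $P'$ has correlation $\rho/\sqrt2$. Both satisfy Assumptions 4.1 and 4.5 with constants depending on $K$. The test function $g(B)=B_{12}$ gives
$$W(\nu,\nu')\ge\frac{1-\rho}{\sqrt2K}\ge\frac{a^2t^2}{2\sqrt2K}.\tag{A.6}$$

**Matching moments.** For $|x|\le1/t$, put $z=tx$ and
$$b_k(x)=\frac{\phi(x)}{q_k(x)},\qquad e_k(s)=\exp\Big(-\frac{zs+t^2s^2/2}{k+1}\Big),\qquad J(s)=\Phi\Big(\frac{az}{1+\rho}-\frac{\rho s}{a}\Big)-\mathbb 1\{s\le0\}.$$
Then $q_k(x+ts)=q_k(x)e_k(s)$, $0<b_k\le\sqrt K$ and $|b_k'|\le C$. Write $\omega_k=b_k\zeta_k$. Under the substitution $u=x+ts$, the signed measure $P(X\le x,U\in du)-P'(X\le x,U\in du)$ becomes $K^{-1}t\phi(x)\Lambda_x(ds)$, where
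$$\Lambda_x(f)=\sum_{k=0}^{K-1}\zeta_k\int_0^1(e_kf)(k+\tau b_k\zeta_k)\,d\tau-\int(e_0f)(s)J(s)\,ds.\tag{A.7}$$

We choose $\zeta$ so that $\Lambda_x(s^i)=0$ for $0\le i<K$. For these test functions, the sum in (A.7) is a smooth map of $\zeta\in\mathbb R^K$ that vanishes at $0$. Its Jacobian there is $(e_k(k)k^i)_{i,k}$, a Vandermonde matrix with positively rescaled columns, and is invertible. The parameters $(b,z,t)$ lie in the compact set $[0,\sqrt K]^K\times[-1,1]\times[0,1]$. By the inverse function theorem with parameters, the map has a local inverse on a ball of fixed radius. This inverse is bounded, as are its first derivatives in all arguments.

Uniformly in $a\le1/2$, we have
$$|J(s)|+|\partial_zJ(s)|\le Ce^{-s^2/(8a^2)}.\tag{A.8}$$
Thus the last integral in (A.7), for $f=s^i$, is $O(a)$ and has a bounded derivative in $z$. Fix $a$ so small that the vector of these integrals lies in the ball. We obtain solutions with $|\zeta_k|+|\zeta_k'|\le C$, and hence $|\omega_k|+|\omega_k'|\le C$. Extend each $\omega_k$ continuously by constants outside $[-1/t,1/t]$. For small $t$, every $T_k$ has slopes in $[1/2,3/2]$. Both mixtures therefore belong to the stated class.

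**Comparing the densities.** Let $p,p'$ be the densities of $P,P'$, and put $w=y-x$. Let $f_w(s)$ be $\phi(w-ts)$ minus its Taylor polynomial of degree $K-1$ at $s=0$. Since $\Lambda_x$ annihilates that polynomial,
$$p(x,y)-p'(x,y)=K^{-1}t\,\partial_x\big[\phi(x)\Lambda_x(f_{y-x})\big]\qquad\text{for }|x|<1/t .$$
For $t\le1/4$, Taylor's theorem and the inequality $t|ws|\le w^2/16+s^2/4$ give
$$|f_w(s)|+|\partial_wf_w(s)|+|\partial_sf_w(s)|\le Ct^K(1+|s|)^C(1+|w|)^C\phi(w)e^{w^2/16+s^2/4}.$$
The sum in (A.7) evaluates $f_w$ only at bounded arguments, and (A.8) controls the last integral. Hence
$$|p-p'|\le Ct^{K+1}(1+|x|)\phi(x)(1+|w|)^C\phi(w)e^{w^2/16}.$$
In component $0$ of $P'$, $X$ is standard normal and $Y\mid X=x$ is $N(\rho x,2-\rho^2)$. So $p'\ge c\,\phi(x)e^{-(|w|+1)^2/2}$ on the strip $|x|<1/t$. It follows that the integral of $(p-p')^2/p'$ over the strip is at most $Ct^{2K+2}$. Both laws give mass at most $Ce^{-c/t^2}$ to its complement. Therefore
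$$\int(\sqrt p-\sqrt{p'})^2\le Ct^{2K+2}.$$
Take $t=t_0n^{-1/(2K+2)}$ with $t_0$ small. The two laws of the sample are then within total variation distance $1/2$. Le Cam's two point argument and (A.6) prove the theorem. □

## B Proof of Auxiliary Lemmas in Appendix A

We use the structure $\mathbb R_{\mathrm{an}}$. A set is *definable* in it if it can be described by a first order formula using real polynomial inequalities and analytic functions restricted to compact boxes. The following facts are standard (van den Dries, 1986; van den Dries and Miller, 1994, 1996).

**(O1)** Every definable set is a finite union of definable analytic *cells*. A cell is a point or an analytic submanifold analytically diffeomorphic to an open cube. Nonempty fibers of a cell over its initial coordinates are cells. A definable subset with empty interior in a cell has smaller dimension than that cell.

**(O2)** If $\psi:(0,1)\to(0,\infty)$ is definable, then $\psi(h)\ge h^q$ for some positive integer $q$ and all sufficiently small $h$.

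### B.1 Proof of Lemma A.1

We start from an exact inequality whose constant does not depend on the number of steps.

**Lemma B.1.** There is a positive integer $A=A(r,L)$ with the following property. For all $h\in(0,1)$ and $m\ge1$, if an $h$-grid with $m$ steps has $\mu(Q)=0$ for every box, then every real function $g$ satisfies
$$|\mu_g(Q_0)|\le A\max_{Q\text{ thin}}|\mu_g(Q)|.$$

*Proof.* See Appendix C. □

The Gaussian density on all of $\mathbb R^r$ is not definable, so we factor out its value at a corner of the grid. Put $b_l=(u_{jl}(0))_j$ and $w_l=c_l\phi_{\Sigma_l}(b_l)$, and define the entire function
$$E(\beta,B,y)=\int_0^{y_1}\!\!\cdots\int_0^{y_r}\exp(-\beta^\top s-s^\top Bs/2)\,ds.$$
For $y\in[0,1]^r$,
$$c_l\int_{[b_l,\,b_l+h^2y]}\phi_{\Sigma_l}=w_l\,h^{2r}E\big(h^2\Sigma_l^{-1}b_l,\ h^4\Sigma_l^{-1},\ y\big).\tag{B.1}$$
On an $h$-grid, all entries of the arguments of $E$ lie in $[-r,r]$.

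*Proof of Lemma A.1.* Take $A$ from Lemma B.1 and set $m=4A^2$. Use as parameters the matrices $\Sigma_l$ and vectors $u_j(i)$ of an $h$-grid, numbers $w_l$ with $|w_l|\le h^{-r}$, and numbers $g_l\in[-1,1]$ with $|g_l-g_{l'}|\le\|\Sigma_l-\Sigma_{l'}\|$. They determine $c_l=w_l/\phi_{\Sigma_l}(b_l)$ and $g(\Sigma_l)=g_l$. Since $\phi_{\Sigma_l}\le h^{-r}$, every instance of the lemma is included.

For fixed $h$, the parameter set is compact. Each $c_lP_l(Q)$ is an alternating sum of expressions (B.1). It is therefore continuous in the parameters, and jointly definable in the parameters and $h$.

Let $\psi(h)$ be the minimum of $\max_Q|\mu(Q)|$ over the closed subset on which
$$|\mu_g(Q_0)|\ge A\max_{Q\text{ thin}}|\mu_g(Q)|+h^{9r+3},$$
and set $\psi(h)=1$ if this subset is empty. The function $\psi$ is definable. It is positive by compactness and Lemma B.1. By (O2), $\psi(h)\ge h^q$ for small $h$, which proves the lemma. □

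### B.2 Proof of Lemma A.2

*Proof.* For $0<t<T$, $H_{n,\{j\}}$ is at least $t\delta$ at $x_j(t)$ and less than $t\delta$ to its left. The first claim follows from $\Delta_n\le\delta$ and the continuity of $H_{\{j\}}$.

Let $v^*_{jk}(t)$ be $f_{kj}(x_j(t))$ truncated to $[-1/h,1/h]$. Round $v^*$, $\pi$ and the $\Sigma_k$ to multiples of $\delta^2$, with entrywise error at most $\delta^2$, preserving monotonicity and the sum of the weights. Then (C1) holds. Since $\lambda\ge2h$ and $r\delta^2\le h$, so does (C2).

The identity $\partial\Phi_\Sigma/\partial\Sigma_{ij}=\partial_i\partial_j\Phi_\Sigma$ (Plackett, 1954) bounds this derivative by a bivariate Gaussian density, and hence by $1/h$. Truncation and rounding therefore change each $r$-dimensional distribution function by at most
$$r\Phi(-1/h)+(K+r+r^2/h)\delta^2\le\delta.$$
Adding $\Delta_n$ and the numerical error proves (C3). The restrictions of this full solution to at most $p$ variables have properties 1–3, so they belong to $\mathcal F$. □

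### B.3 Proof of Lemma A.3

*Proof.* We move through $\mathcal F$ by extensions and restrictions, always retaining $\widehat\pi$ and the matrix entries within $S$.

Consider $L=2K$ terms. The first $K$ have coefficients $\widehat\pi_k$ and matrices $\widehat\Sigma_{k,S}$. The other $K$ have coefficients $-\pi_k$ and matrices $\Sigma_{k,S}$. For $i\in S$, let $u_i(s)=(v_i(s),v_i^*(s))\in\mathbb R^L$, where $v^*$ is the unrounded truncation from Appendix B.2.

A real position $s\in[0,T]$ on axis $i$ is *held* if the current assignment includes $v_i(\lfloor s\rfloor)$ and $v_i(\lceil s\rceil)$. We then define $u_i(s)$ by linear interpolation. By (C1), $u_i$ is nondecreasing on held positions. Formula (A.1) defines $\mu(Q)$ and $\mu_g(Q)$ for every box with held endpoints. These values do not change while the endpoints remain held.

Put $\ell_i(s)=\sum_lu_{il}(s)$. The *length* of a side $[s,s']$ on axis $i$ is $\ell_i(s')-\ell_i(s)$. Let $\mathrm{vol}(Q)$ be the product of the lengths of the sides of $Q$. Since the Gaussian densities are at most $(2\pi h)^{-r/2}$,
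$$|\mu_g(Q)|\le h^{-r}\,\mathrm{vol}(Q).\tag{B.2}$$

**Step 1: every held box has small residual.** At a tuple $s$ of held integer positions, the candidate distribution function is within $5\delta$ of $H_S(x(s))$, by (C3). So is the truncated true distribution function. At a tuple of held real positions, monotonicity places both between $H_S(x(\lfloor s\rfloor))-5\delta$ and $H_S(x(\lceil s\rceil))+5\delta$. By Lemma A.2, they differ by at most $(3r+10)\delta$. Summing over the corners of a box gives
$$|\mu(Q)|\le2^r(3r+10)\delta<h^q.\tag{B.3}$$

**Step 2: sides can be subdivided.** Suppose $s,s'$ are held and $\ell_i(s)<z<\ell_i(s')$. Start at the integer $e=\lfloor s\rfloor$ and extend the assignment to $v_i(e+1)$. If $\ell_i(e+1)<z$, drop $v_i(e)$ unless an earlier held position needs it, increase $e$ by one, and repeat.

The walk stops by the time it reaches $\lceil s'\rceil$. Interpolation then gives a held position with $\ell_i=z$, which lies between $s$ and $s'$ by monotonicity. All earlier positions remain held. We will hold at most $r(m+1)$ positions at a time, and the walk needs two further variables. The choice of $p$ permits all these extensions.

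**Step 3: descent.** Suppose a held box has $|\mu_g(Q)|\ge h$. While some side has length greater than $h^2$, cut it into two parts of equal length. Keep the half box with larger $|\mu_g|$ and release the unused position. Initial lengths are at most $2L/h$, so the total loss on each axis is a factor of at most $4L/h^3\le h^{-4}$. We reach a box with all lengths at most $h^2$ and $|\mu_g(Q)|\ge h^{4r+1}$. In particular,
$$\mu_g(Q)^2\ge h^{8r+2}\,\mathrm{vol}(Q)>0.\tag{B.4}$$
By (B.2), every box satisfying (B.4) also satisfies
$$|\mu_g(Q)|\ge h^{9r+2},\qquad\mathrm{vol}(Q)\ge h^{10r+2}.\tag{B.5}$$

Divide every side of $Q$ into $m$ parts of equal length. The resulting vectors form an $h$-grid, and (B.3) allows us to apply Lemma A.1. By (B.5), its additive error is at most $|\mu_g(Q)|/2$. Hence some thin box $Q'$ has
$$|\mu_g(Q')|\ge\frac{|\mu_g(Q)|}{2A},\qquad\mathrm{vol}(Q')\le\frac{\mathrm{vol}(Q)}{m}=\frac{\mathrm{vol}(Q)}{4A^2}.$$
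Its volume is positive by (B.2), so $Q'$ again satisfies (B.4). Release all positions except its endpoints and repeat. The volumes tend to zero, contradicting (B.5). Thus every held box has $|\mu_g(Q)|<h$.

**Step 4: conclusion.** Take the box with side $[0,t]$ on axis $j$ and $[0,T]$ on the other axes. Its value of $\mu_g$ is within $(4r+1)\Phi(-1/h)\le h$ of the difference in (A.3). This proves (A.3). The box $[0,T]^r$ gives (A.2) in the same way. □

## C Proof of the Auxiliary Lemma in Appendix B

To prove Lemma B.1, we enlarge the grid to a bounded number of analytic cells, on which the identity can be differentiated. The first lemma supplies the cells.

**Lemma C.1.** Let $\Psi(y,\vartheta)$ be analytic on $\mathbb R^L\times\mathbb R^s$, and let $\Lambda\subset\mathbb R^s$ be a compact box. There is an integer $N$ such that, for every subset $\Lambda'\subset\Lambda$, the set
$$Z=\{y\in[0,1]^L:\Psi(y,\vartheta)=0\text{ for all }\vartheta\in\Lambda'\}$$
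is a union of at most $N$ cells.

*Proof.* We prove the following by induction on $e$. For each definable family $(X_a)$ of subsets of $[0,1]^L$ of dimension at most $e$, the sets $X_a\cap Z$ are unions of a number of cells that is bounded uniformly in $a$ and $\Lambda'$. For $e=-1$ the sets are empty.

For $e\ge0$, apply (O1) to the total space of the family. This reduces the claim to finitely many families whose nonempty members are cells. For such a family, put $X_{a,\vartheta}=\{y\in X_a:\Psi(y,\vartheta)=0\}$. The pairs $(a,\vartheta)$ with $\vartheta\in\Lambda$ and $X_{a,\vartheta}\ne X_a$ form a definable set. For these pairs, $X_{a,\vartheta}$ has empty interior in $X_a$ by the identity theorem, so its dimension is at most $e-1$.

Given $a$ and $\Lambda'$, either $X_a\subset Z$, or there is such a pair with $\vartheta\in\Lambda'$. In the first case, one cell suffices. In the second, $X_a\cap Z=X_{a,\vartheta}\cap Z$, and the induction hypothesis applies. □

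Let $U_1,\dots,U_r$ be open cubes of positive dimension. Let $\mathcal R$ be the ring of finite sums of products $\prod_jf_j(x_j)$, where $f_j$ is analytic on $U_j$. It is an integral domain and is closed under differentiation. Call a function *additive* if it has the form $\sum_jf_j(x_j)$.

**Lemma C.2.** Suppose $\sum_lB_le^{V_l}=0$ is a finite sum with $B_l,V_l\in\mathcal R$. Call $l$ and $k$ equivalent if $V_l-V_k$ is additive. Then the sum over each equivalence class is zero.

*Proof.* We use the following case of Ax (1971, Theorem 3). Let $y_1,\dots,y_s$ be analytic functions on an interval, no nontrivial rational combination of which is constant. Then $\mathbb R(y_1,\dots,y_s,e^{y_1},\dots,e^{y_s})$ has transcendence degree at least $s+1$ over $\mathbb R$.

We first show that $V\in\mathcal R$ is additive whenever $e^V=B/B'$ with $B,B'\in\mathcal R$. If it is not, there are scalar coordinates $x,y$ from different cubes, and a point at which both $\partial_x\partial_yV$ and $B'$ are nonzero. Freeze the other coordinates and restrict $(x,y)$ to a small rectangle on which this remains true.

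The functions $V,B,B'$ are now finite sums of products of a function of $x$ and a function of $y$. The finitely many factors in $y$ generate a field over $\mathbb R$ that contains $V(x,\cdot)$ and $e^{V(x,\cdot)}$ for every $x$. For fixed $y_0$, the values $\partial_yV(x,y_0)$ fill a nondegenerate interval. For any $s$, we can therefore choose $x_1,\dots,x_s$ at which these values are linearly independent over $\mathbb Q$. Ax's theorem applies to the functions $V(x_i,\cdot)$. It gives arbitrarily large transcendence degree in a finitely generated field, which is impossible.

Now suppose some class has a nonzero sum. Exponentials of additive functions lie in $\mathcal R$, so each class can be combined into one term. This gives a relation $\sum_kB_ke^{V_k}=0$ with pairwise inequivalent exponents and nonzero coefficients in the fraction field of $\mathcal R$. Take such a relation with the fewest terms. It has at least two.

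Divide by the first term and take any partial derivative. The result is a shorter relation, so all its coefficients vanish. Hence $(B_2/B_1)e^{V_2-V_1}$ is a nonzero constant. By the first part, $V_2-V_1$ is additive, a contradiction. □

**Lemma C.3.** Let $u_{jl}:U_j\to\mathbb R$ be analytic, let the $\Sigma_l$ be positive definite correlation matrices, and put
$$G_l(x)=\Phi_{\Sigma_l}\big(u_{1l}(x_1),\dots,u_{rl}(x_r)\big).$$
Suppose $\sum_lc_l\,\partial_1\cdots\partial_rG_l=0$ for every choice of a coordinate derivative $\partial_j$ on each $U_j$. Let $x_j^0,x_j^1\in U_j$ satisfy $u_{jl}(x_j^0)\le u_{jl}(x_j^1)$ for all $j,l$. Let $P_l$ be the $N(0,\Sigma_l)$ probability of $\prod_j[u_{jl}(x_j^0),u_{jl}(x_j^1)]$. Then $\sum_lc_lg(\Sigma_l)P_l=0$ for every real function $g$.

*Proof.* If $u_{jl}$ is constant for some $j$, term $l$ contributes to neither the hypothesis nor the conclusion. Discard all such terms. With $\Theta_l=\Sigma_l^{-1}$, we have
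$$c_l\,\partial_1\cdots\partial_rG_l=c_l\,\phi_{\Sigma_l}(u_{1l},\dots,u_{rl})\prod_j\partial_ju_{jl}=B_le^{V_l},\qquad V_l=-\sum_{i<j}\Theta_{l,ij}u_{il}u_{jl},$$
where $B_l\in\mathcal R$. By Lemma C.2, each equivalence class sums to zero. The classes do not depend on the chosen derivatives.

Fix a class and a member $k$. Let $I$ be the set of nonisolated vertices in the graph of $\Theta_k$. For $l$ in the class and $i\neq j$, taking differences of $V_l-V_k$ along axes $i$ and $j$ gives
$$\Theta_{l,ij}\,[u_{il}(x)-u_{il}(x')]\,[u_{jl}(y)-u_{jl}(y')]=\Theta_{k,ij}\,[u_{ik}(x)-u_{ik}(x')]\,[u_{jk}(y)-u_{jk}(y')].$$
All the functions are nonconstant, so $\Theta_l$ and $\Theta_k$ have the same graph. In particular, $\Sigma_l$ is the direct sum of $\Sigma_{l,I}$ and an identity matrix. For $i\in I$, choose a neighbor $j$ and points with $u_{jk}(y)\ne u_{jk}(y')$. The display then yields
$$u_{il}=\alpha_{il}u_{ik}+\beta_{il},\qquad\alpha_{il}\ne0 .$$

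Let $n_l$ be the Gaussian density of $((Z_i-\beta_{il})/\alpha_{il})_{i\in I}$, where $Z\sim N(0,\Sigma_{l,I})$. The class identity becomes
$$\Big(\prod_{i\in I}\partial_iu_{ik}\Big)\sum_lc_l\,\mathrm{sign}\Big(\prod_{i\in I}\alpha_{il}\Big)\,n_l\big((u_{ik})_{i\in I}\big)\prod_{j\notin I}\partial_j\Phi(u_{jl})=0.$$
Split the class into groups with equal $n_l$, using a single group if $I$ is empty. We claim that each group sums to zero. This is immediate if $I$ is empty or the leading product vanishes identically.

Otherwise, cancel that product and fix the variables outside $I$. The range of $(u_{ik})_{i\in I}$ is a product of nondegenerate intervals. We obtain a linear combination of Gaussian densities that vanishes on an open set, and hence everywhere. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), which proves the claim.

The groups also do not depend on the derivatives. Integrating along the segments from $x_j^0$ to $x_j^1$ therefore gives $\sum_lc_lP_l=0$ within every group.

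If $u_{ik}(x_i^0)=u_{ik}(x_i^1)$ for some $i\in I$, then $P_l=0$ throughout the class. Otherwise, the ordering of the endpoints forces every $\alpha_{il}$ to be positive. In that case $\Sigma_{l,I}$ is the correlation matrix of $n_l$, so $g(\Sigma_l)$ is constant on each group. In both cases the class contributes zero to $\sum_lc_lg(\Sigma_l)P_l$. □

*Proof of Lemma B.1.* Put $y_j(i)=(u_j(i)-u_j(0))/h^2$ and $Y_j=\{y_j(0),\dots,y_j(m)\}\subset[0,1]^L$. Define
$$G(y_1,\dots,y_r)=\sum_lw_l\,h^{2r}E\big(h^2\Sigma_l^{-1}b_l,\ h^4\Sigma_l^{-1},\ (y_{1l},\dots,y_{rl})\big).$$
By (B.1), $G$ vanishes on $\prod_jY_j$. Multiplying $G$ by a positive constant puts its coefficients in $[-1,1]$. Thus, up to scale, $G$ belongs to a fixed analytic family with parameters in a compact box. The family and the box depend only on $r$ and $L$.

For $j=1,\dots,r$ in turn, let $Z_j$ be the set of $y\in[0,1]^L$ such that $G$ vanishes on
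$$Z_1\times\dots\times Z_{j-1}\times\{y\}\times Y_{j+1}\times\dots\times Y_r.$$
Then $Y_j\subset Z_j$, and $G$ vanishes on $\prod_jZ_j$. By Lemma C.1, each $Z_j$ is a union of at most $N=N(r,L)$ cells. Color each index $i$ on axis $j$ by a cell that contains $y_j(i)$.

Suppose that on every axis, the two endpoints of a box $Q$ have the same color. We claim that $\mu_g(Q)=0$. If one of these cells is a point, then all $P_l(Q)$ vanish. Otherwise, parametrize the cells by open cubes, and let $u_{jl}$ be the function $u_{jl}(0)+h^2y_{jl}$ in this parametrization. The function $G$ differs from $\sum_lc_lG_l$ by terms that each omit at least one axis. The hypothesis of Lemma C.3 therefore holds, and that lemma proves the claim.

Finally, partition each axis as follows. Starting from index $0$, jump to the last index of the same color. If that index is less than $m$, take one unit step and repeat. Each jump uses a new color, so there are at most $N$ jumps and at most $N$ unit steps. These partitions divide $Q_0$ into at most $(2N)^r$ boxes. Those whose sides are all jumps have $\mu_g=0$, and all the others are thin. Additivity of $\mu_g$ proves the lemma with $A=(2N)^r$. □
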